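# Controllability in Probability and the Price of Reliability for Uncertain Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study finite-dimensional linear systems whose matrices, including the drift, depend on a random parameter, and which must be steered close to a target by a single unconstrained open-loop control. For arbitrary measurable data, we prove that the target can be approached within any tolerance, with probability arbitrarily close to one, if and only if every finite family of scenarios outside some null set can be steered to it exactly. We then determine the price of this reliability for real-analytic data and a parameter whose density is bounded above and below on a compact semialgebraic set. With two parameters, all systems that are controllable in probability obey the same law. For generic polynomial targets of sufficiently high degree, the least $L^2$ norm of a control achieving a small tolerance $\delta$ with a small risk $\varepsilon$ has a double logarithm of exact order $\varepsilon^{-1}\log^2(1/\delta)$. The law persists with more parameters for reachable targets satisfying a non-holomorphy condition, provided the eigenvalues are simple and have planar densities. It applies to underdamped oscillators with uncertain stiffness and damping.

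**Keywords** Chance constraints · Ensemble controllability · Cost of control · Polynomial approximation · Propagation of smallness

**Mathematics Subject Classification** 93B05 · 93C41 · 90C15 · 30E10

## 1 Introduction

A control often has to be computed before the parameters of the system are known. Asking it to succeed for all values of these parameters may be asking for the impossible. Chance constraints weaken the requirement by tolerating failure with a prescribed probability. Their theory is well developed in finite dimension [1, 20] and has been extended to optimal control, see e.g. [13, 15].

Van Ackooij, Henrion and Zidani [2] derived a Pontryagin principle for linear systems with a probabilistic terminal cost or constraint. In their model the control operator and the source term are random, while the drift operator is deterministic. They point to uncertainty in the drift as a desirable extension, and they relate the probability of success to the controllability of ensembles [3, 5]. Two questions come before any optimality condition. When can the chance constraint be met at every level of reliability? And how much does the reliability cost?

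For linear ensembles, controllability has been studied in the uniform norm and in $L^p$. Positive results are available for one scalar parameter, see [11, 14, 17]. For several parameters, the closest result to ours is the impossibility theorem of Chen [10]. It states that a real-analytic linear ensemble is never $L^p$-controllable, $2\le p\le\infty$, if its parameter set contains an open subset of $\mathbb R^n$ with $n\ge2$. This excludes an oscillator whose stiffness and damping are both uncertain.

We show that the picture changes when success is measured by a probability. We consider the finite-dimensional system
$$
\dot{\mathbf x}(t)=A(\xi)\mathbf x(t)+B(\xi)u(t),\qquad \mathbf x(0)=x_0(\xi),\tag{1}
$$
where $\xi$ is an $n$-dimensional random vector and $u\in L^2(0,T;\mathbb R^m)$ is deterministic and unconstrained. We denote by $\mathcal C(\varepsilon,\delta)$ the infimum of $\|u\|_{L^2}$ under the constraint
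$$
\mathbb P\big[\,|\mathbf x(T)-x_1(\xi)|\le\delta\,\big]\ge1-\varepsilon .\tag{2}
$$

Our first result answers the question of feasibility for all Borel data and all laws. Constraint (2) is feasible for every $\varepsilon,\delta>0$ if and only if every finite family of scenarios outside some null set can be steered exactly to the target (Theorem 4.1). Controllability in probability thus reduces to a Hautus test on at most $m+1$ scenarios at a time. The uncertain underdamped oscillator passes this test.

Our main result gives the price. Let the data be real-analytic, and let $\xi$ have a density bounded above and below on a compact semialgebraic subset of $\mathbb R^n$, $n\ge2$. If the system is controllable in probability, then $n=2$, and for generic polynomial targets of degree at least $m$,
$$
c\,\frac{\log^2(1/\delta)}{\varepsilon}\le\log\log\mathcal C(\varepsilon,\delta)\le C\,\frac{\log^2(1/\delta)}{\varepsilon}\tag{3}
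$$
for all small $\varepsilon$ and $\delta$ (Theorem 4.4). The number of states and the number of inputs affect only the constants. For larger $n$, (3) holds for reachable targets satisfying an explicit non-holomorphy condition, if the eigenvalues are simple and have planar densities. In these cases, at a fixed small tolerance, a control budget $M$ buys a risk of exact order $1/\log\log M$.

The lower bound comes from a stronger fact (Theorem 4.3): under the non-holomorphy condition, every reliable control produces enormous terminal states when it fails. As a by-product, Chen's obstruction holds in our setting for all $p>0$.

The proofs use the fact that the control acts through its Laplace transform, an entire function. Polynomial approximation is the standard tool for linear ensembles [11, 14], and combining the theorems of Lusin and Runge is a classical device. Doubly exponential growth of holomorphic functions in thin channels goes back to Carleman and Ahlfors; see [18] for a version involving area. A squared logarithm of the scale, together with hierarchical systems of corridors, appears in the work of Buhovsky, Glücksam, Logunov and Sodin [9] on frequently oscillating entire and subharmonic functions; see also [8]. We borrow these ideas. What is needed here in addition is the joint dependence on $\varepsilon$ and $\delta$, and a lower bound for combinations of holomorphic functions with non-holomorphic coefficients. Such combinations arise as soon as there are several inputs, and they satisfy no maximum principle. We treat them by propagation of smallness and a maximal function argument.

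Section 2 describes the problem and two examples. Section 3 contains the estimates on holomorphic functions. In Sect. 4 we apply them to the control problem and return to the examples.

## 2 Formulation of the Problem

We write $|\cdot|$ for Euclidean norms and for Lebesgue measure, $D(\lambda,r)$ for open discs in $\mathbb C$, and $\mathbb D=D(0,1)$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $\varepsilon$, $\delta$ or the control.

Let $T>0$, let $\mu$ be the law of $\xi$, and let $A:\mathbb R^n\to\mathbb R^{d\times d}$, $B:\mathbb R^n\to\mathbb R^{d\times m}$ and $x_0,x_1:\mathbb R^n\to\mathbb R^d$ be Borel maps. Set
$$
\mathcal G(u,z):=\int_0^Te^{(T-t)A(z)}B(z)u(t)\,dt,\qquad y(z):=x_1(z)-e^{TA(z)}x_0(z).
$$
We call $y$ the *target*. A source term in (1) would only modify $y$. The control problem is
$$
\text{Minimize }\Big\{\|u\|_{L^2}\ :\ \mathbb P\big[\,|\mathcal G(u,\xi)-y(\xi)|\le\delta\,\big]\ge1-\varepsilon\Big\}.\tag{$\mathcal P_{\varepsilon,\delta}$}
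$$
Its value is $\mathcal C(\varepsilon,\delta)\in[0,\infty]$. Complex controls may be used in constructions, because taking the real part increases neither the norm nor the error.

**Definition 2.1** The target $y$ is *reachable in probability* if $\mathcal C(\varepsilon,\delta)<\infty$ for all $\varepsilon,\delta>0$. The system is *controllable in probability* if every Borel target is reachable in probability.

Let $\lambda_1(z),\dots,\lambda_d(z)$ be the eigenvalues of $A(z)$ in lexicographic order. Let $\Pi(z,\lambda)$ be the spectral projector of $A(z)$ at $\lambda$, equal to zero if $\lambda$ is not an eigenvalue. These objects are semialgebraic functions of $A(z)$ and $\lambda$, hence Borel.

If $g$ is $\mathbb C^m$-valued and holomorphic near the spectrum, put $g(A)B:=\sum_ig_i(A)Be_i$. Omitting the argument $z$, we have
$$
\Pi(\lambda)\,g(A)B=\sum_{j<d}\frac1{j!}(A-\lambda)^j\,\Pi(\lambda)\,B\,g^{(j)}(\lambda).\tag{4}
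$$
In this notation,
$$
\mathcal G(u,z)=\hat u(A(z))B(z),\qquad \hat u(\lambda):=\int_0^Te^{\lambda t}u(T-t)\,dt .
$$

The results on feasibility need no further assumption. For the price we use the following hypotheses.

$(\mathbf H_A)$ We have $n\ge2$. The vector $\xi$ takes its values in a compact semialgebraic set $\Theta$, on which it has a density lying between two positive constants. The maps $A$, $B$ and $y$ are real-analytic near $\Theta$.

$(\mathbf H_\lambda)$ Each $\lambda_i(\xi)$ has a density with respect to Lebesgue measure on $\mathbb C$.

A *mode* consists of a connected open set $O\subset\Theta$, real-analytic coordinates $(\lambda,\zeta):O\to\mathbb C\times\mathbb R^{n-2}$, and a real-analytic map $v:O\to\mathbb C^d\setminus\{0\}$ with $v^\top A=\lambda v^\top$. We write $\bar\partial=\partial/\partial\bar\lambda$, taken at fixed $\zeta$.

$(\mathbf H_y)$ There is a mode such that on no nonempty open subset of $O$ can one write $v^\top y=v^\top Bf$ with $f$ real-analytic, $\mathbb C^m$-valued and $\bar\partial f=0$.

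Hypothesis $(\mathbf H_A)$ covers, for instance, a Gaussian vector truncated to a box or an ellipsoid. We shall see that $(\mathbf H_\lambda)$ follows from controllability in probability, and that $(\mathbf H_y)$ holds for generic targets.

**Example 2.1** (*Oscillators with uncertain damping and stiffness*) Consider $N$ oscillators driven by a common force,
$$
\ddot q_k+z_{k,1}\dot q_k+z_{k,2}q_k=\beta_ku(t),\qquad\beta_k\ne0,\quad k=1,\dots,N.\tag{5}
$$
Here $z_k=(z_{k,1},z_{k,2})$ ranges over a compact rectangle $\Theta_k$ in the underdamped region $\{z_{k,1}^2<4z_{k,2}\}$, and the $\Theta_k$ are pairwise disjoint. We take $\Theta=\prod_k\Theta_k$, a density as in $(\mathbf H_A)$, and deterministic initial and final states. Thus $n=d=2N$ and $m=1$.

**Example 2.2** (*Deterministic drift*) If $A$ is constant and $B$ is affine in $z$, then (1) is the finite-dimensional model of [2], without control constraints.

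## 3 Holomorphic Approximation Outside Small Sets

This section answers the following question. How large must a holomorphic function be if it imitates a non-holomorphic one within $\delta$, outside a set of measure $\varepsilon$?

### 3.1 From Polynomials to Controls

**Lemma 3.1** *Let $R,H\ge1$ and $0<\eta<1$. Let $P$ be a polynomial of degree at most $N$ with $|P|\le H$ on $D(0,R)$. Then there is $u\in L^2(0,T;\mathbb C)$ such that $|\hat u-P|\le\eta$ on $D(0,R)$ and*
$$
\|u\|_{L^2}\le\big(C(N+1)H/\eta\big)^{N+2},\qquad C=C(R,T).
$$

*Proof* Let $h=\min(1,T)\,\eta/(2(N+1)RH)$ and $e_h(\lambda)=(e^{h\lambda}-1)/(h\lambda)$. The function $e_h$ is the transform of $h^{-1}\mathbf 1_{[0,h]}$, and $\lambda e_h$ is the transform of a measure on $\{0,h\}$ of total variation $2/h$.

For $k\le N$, the product $\lambda^ke_h^{N+1}=(\lambda e_h)^ke_h^{N+1-k}$ is therefore the transform of a function supported in $[0,T]$ with $L^2$ norm at most $(2/h)^kh^{-1/2}$. The coefficients of $P$ are bounded by $H$. Hence $Pe_h^{N+1}=\hat u$ with $\|u\|_{L^2}\le(2/h)^{N+2}$. On $D(0,R)$ we have $|e_h-1|\le hR$, so that $|\hat u-P|\le2(N+1)hRH\le\eta$. □

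### 3.2 An Upper Estimate

We cut the plane into small squares and remove corridors along their sides. The corridors are organized by dyadic generations, which is the source of the squared logarithm. The construction is refined near a singular set $Z$.

**Proposition 3.1** *Let $\nu$ be a finite Borel measure on $\{|\lambda|\le1/16\}$. Let $Z\subset\mathbb C$ be nonempty and compact, and put $s(\lambda)=\min(1,\operatorname{dist}(\lambda,Z))$. Assume that $\nu\{s\le t\}\le Ct^{1/a}$ for some $a\ge1$ and all $t>0$.*

*Then, for all $\varepsilon,\delta\in(0,1/2]$, there are a number $w$ with $(\varepsilon\delta)^C\le w\le1/32$, a compact set $S\subset\{|\lambda|\le 1/16\}$ with $\nu(\mathbb C\setminus S)\le\varepsilon$, and finitely many closed squares $Q\subset D(0,2)$ with disjoint interiors, such that the following hold.*

*(i) For each $\lambda\in S$, the disc $D(\lambda,w)$ lies in one of the squares. Each square satisfies $\min_Qs\ge w$ and $\operatorname{diam}Q\le\delta\,(\min_Qs)^{2a}$.*

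*(ii) For any polynomials $p_Q$ with $|p_Q|\le1$ on $Q$, and any $\eta\in(0,1/2]$, there is a polynomial $P$ with*
$$
\deg P\le\exp\big(C\varepsilon^{-1}\log^2(1/\delta)\big)\log(1/\eta)
$$
*such that $|P-p_Q|\le\eta$ on $D(\lambda,w)$ whenever $\lambda\in S\cap Q$.*

*Proof* **Step 1: the squares.** Put
$$
J_0=\lceil\log_2(1/\delta)\rceil+2,\qquad t_j=\min\big(1,2^{-(j-J_0)/(2a)}\big).
$$
Choose $J$ with $J_0\le J\le J_0+C\log(1/\varepsilon)$ and $\nu\{s\le2t_J\}\le\varepsilon/2$.

For $\tau\in[-\frac14,\frac14]^2$ we build a dyadic tree with root $Q_0=\tau+[-\frac12,\frac12]^2$. A square $Q$ of generation $j<J$ is divided into four if $j<J_0$ or $\min_Qs<t_j$. A leaf of generation $j$ is called *good* if $\min_Qs\ge t_j$. The good leaves are the squares of the statement. For such a leaf,
$$
\operatorname{diam}Q=\sqrt2\,2^{-J_0}t_j^{2a}\le\delta(\min_Qs)^{2a}.
$$
The other leaves have generation $J$ and lie in $\{s\le2t_J\}$.

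**Step 2: the corridors.** For a small constant $c_0$, set
$$
\eta_j=\min\Big(\frac1{32},\ \frac{c_0\varepsilon}{J_0}\,t_j^{-1/(2a)}\Big),\qquad w_j=2^{-j}\eta_j,\qquad w=w_J .
$$
The sequence $w_j$ is non-increasing, and $(\varepsilon\delta)^C\le w\le t_J$. Let $S$ be the set of points $|\lambda|\le1/16$ that lie in a good leaf and are at distance at least $2w_j$ from the boundary of every square of generation $j$ in the tree, for all $j$. Then (i) holds.

The root removes no point. A point removed at generation $j\ge1$ satisfies $s(\lambda)\le Ct_j$, and it lies within $2w_j$ of the grid lines of generation $j$. If $\tau$ is uniformly distributed, the second event has probability at most $8\eta_j$ for each fixed $\lambda$. By Fubini's theorem, there is a $\tau$ for which the removed points have $\nu$-measure at most
$$
C\sum_{j=1}^J\eta_jt_j^{1/a}\le\frac{Cc_0\varepsilon}{J_0}\sum_{j=1}^Jt_j^{1/(2a)}\le Cc_0\varepsilon .
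$$
We fix this $\tau$ and take $c_0$ small, so that $\nu(\mathbb C\setminus S)\le\varepsilon$. We also record that
$$
L:=17\sum_{j=1}^J\frac1{\eta_j}\le C\Big(J+\frac{J_0^2}\varepsilon\Big)\le C\,\frac{\log^2(1/\delta)}\varepsilon .\tag{6}
$$

**Step 3: approximation.** Let $K$ be the closed $w$-neighbourhood of $S$. It lies in $\{|\lambda|\le1/10\}$, and its distance to the boundary of any square of generation $j$ in the tree is at least $w_j$. Define $g=p_Q$ on $K\cap Q$.

Let $\sigma$ be a complex measure on $K$, of total variation at most one, that annihilates the polynomials of degree at most $N$. Consider
$$
G(\omega)=\frac w2\int\frac{d\sigma(\lambda)}{\omega-\lambda}.
$$
This function is holomorphic off $K$. Expanding the kernel gives $|G|\le2^{-N}$ on $\{|\omega|\ge1/5\}$, in particular on the discs $D(\omega,w_0/8)$ with $\omega\in\partial Q_0$.

Let $Q$ be a square of generation $j$ in the tree, and let $\omega\in\partial Q$. Then $|G|\le1$ on $D(\omega,w_j/2)$. By Hadamard's three circles theorem, a bound $|G|\le\theta$ on $D(\omega,w_j/8)$ implies $|G|\le\theta^{1/2}$ on $D(\omega',w_j/8)$ whenever $|\omega'-\omega|\le w_j/8$.

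Each square shares a corner with its parent. From this corner, every point of $\partial Q$ is reached in at most $17/\eta_j$ such steps. Descending the tree, we obtain $|G|\le2^{-N2^{-L}}$ on the boundaries of all leaves.

The total perimeter of the leaves is at most $4\cdot2^J\le4/w$. Cauchy's formula therefore gives
$$
\Big|\int g\,d\sigma\Big|=\Big|\frac1{\pi w}\sum_{Q\text{ good}}\oint_{\partial Q}p_Q(\omega)G(\omega)\,d\omega\Big|\le2w^{-2}\,2^{-N2^{-L}}.
$$
For $N=\lceil2^L\log_2(4w^{-2}\eta^{-1})\rceil$, the right-hand side is at most $\eta/2$. By the Hahn–Banach theorem, some polynomial of degree at most $N$ is within $\eta$ of $g$ on $K$. The bound on $N$ follows from (6). □

### 3.3 Propagation of Smallness

For smooth functions $b_0,\dots,b_\rho$ of $\lambda$, define the Wronskian
$$
W(b_0,\dots,b_\rho)=\det\big(\bar\partial^kb_i\big)_{0\le k,i\le\rho}.
$$
In the rest of this section we assume the following.

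$(\mathbf H_b)$ As a function of $(\operatorname{Re}\lambda,\operatorname{Im}\lambda)$, the vector $b=(b_0,\dots,b_\rho)$ extends holomorphically to the polydisc $D(0,2)^2$, with norm at most $\beta$. Moreover $|W(b_0,\dots,b_\rho)|\ge1/\beta$ on $\overline{\mathbb D}$.

Let $f_1,\dots,f_\rho$ be holomorphic near $\overline{\mathbb D}$, and set
$$
F=b_0+\sum_{i=1}^\rho b_if_i,\qquad\psi=\log|(1,f_1,\dots,f_\rho)|\ge0,\qquad\kappa=\frac1{128}.
$$
Note that $|F|\le\beta e^\psi$. All constants below depend only on $\rho$ and $\beta$. The next lemma is a variant of the propagation of smallness from measurable sets [4, 22].

**Lemma 3.2** *There is $C_0\ge1$ with the following property. Let $D(\omega,r)\subset\mathbb D$ and $M_2\le M_1$. Suppose that $\psi\le M_1$ on $D(\omega,r)$, and that $|F|\le e^{M_2}$ on at least half of $D(\omega,\kappa r)$. Then*
$$
\psi(\omega)\le C_0\log(2/r)+\tfrac16M_2+\tfrac56M_1 .
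$$

*Proof* As a function of two real variables, $F$ extends holomorphically to the polydisc of radius $r/2$ centred at $\omega$, where it is bounded by $\beta e^{M_1}$. Let $F_N$ be its Taylor polynomial of degree $N\ge\rho$. Then $|F-F_N|\le\beta e^{M_1}64^{-N}$ on $D(\omega,\kappa r)$.

The Remez inequality of Brudnyi and Ganzburg [7] bounds a polynomial of degree $N$ on a planar convex body $V$ by $(8|V|/|E|)^N$ times its supremum on a measurable subset $E$. Hence
$$
\sup_{D(\omega,\kappa r)}|F_N|\le16^N\big(e^{M_2}+\beta e^{M_1}64^{-N}\big).
$$
By the Markov inequality on a disc [16], each differentiation costs at most a factor $CN^2/r$. Since $N^{2\rho}\le C2^N$, we get
$$
|\bar\partial^kF(\omega)|\le Cr^{-\rho}\big(32^Ne^{M_2}+2^{-N}e^{M_1}\big),\qquad k\le\rho .
$$
The $f_i$ are holomorphic, so $\bar\partial^kF=\bar\partial^kb_0+\sum_if_i\,\bar\partial^kb_i$. Inverting the Wronskian matrix bounds $e^{\psi(\omega)}$ by the same expression, with a larger constant. It remains to take $N=\rho+\lceil(M_1-M_2)/\log64\rceil$. □

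**Corollary 3.1** *Let $D(\omega,r)\subset\mathbb D$ and $t\ge100C_0\log(2/r)$. If $\psi(\omega)\ge t$ and $\psi\le1.1\,t$ on $D(\omega,r)$, then $|F|>e^{t/4}$ on more than half of $D(\omega,\kappa r)$.*

*Proof* Otherwise Lemma 3.2 gives $t\le(\frac1{100}+\frac1{24}+\frac{11}{12})t<t$. □

### 3.4 A Lower Estimate

**Proposition 3.2** *Assume $(\mathbf H_b)$. There are $c,\varepsilon_0,\delta_0>0$ such that, if $\varepsilon\le\varepsilon_0$, $\delta\le\delta_0$ and the set $E=\{\lambda\in\mathbb D:|F(\lambda)|>\delta\}$ has area at most $\varepsilon$, then*
$$
\int_{\mathbb D}\log^+|F|\ \ge\ \exp\big(c\,\varepsilon^{-1}\log^2(1/\delta)\big).
$$

*Proof* We follow the distance from a typical point to the upper level sets of $\psi$. This distance has to grow from a power of $\delta$ to a constant, and each increase uses up a part of $E$.

Let $\mathsf M$ be the centred Hardy–Littlewood maximal operator. Its weak type inequality $|\{\mathsf M\mathbf 1_{E'}>t\}|\le9|E'|/t$ yields, for all measurable sets $X$ and $E'$,
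$$
\int_X\sqrt{\mathsf M\mathbf 1_{E'}}\le6\sqrt{|X|\,|E'|}.\tag{7}
$$
It also shows that, for small $\varepsilon_0$, the set
$$
X=\{x\in D(0,1/2):\mathsf M\mathbf 1_E(x)\le\kappa^2/8\}
$$
has area at least $1/2$.

Put $\ell=\log(1/\delta)$, $\gamma=1/(2000C_0)$ and $r_1=2\delta^\gamma$. Define
$$
L_k=\frac\ell{10}(1.1)^k,\qquad K_k=\{\lambda\in\mathbb D:\psi\ge L_k\}\cup\{|\lambda|\ge3/4\},\qquad d_k(x)=\operatorname{dist}(x,K_k),
$$
$$
E_k=\{\lambda\in\mathbb D:\ |F|>e^{L_k/4},\ \psi<L_{k+1}\}\subset E .
$$
Since $(1.1)^{15}>4$ and $|F|\le\beta e^\psi$, for small $\delta_0$ we have $L_{k-15}<\psi<L_{k+1}$ on $E_k$, for all $k\ge0$. A point thus belongs to at most 16 of these sets, and
$$
\sum_{k\ge0}|E_k|\le16\varepsilon .\tag{8}
$$

**Step 1: the first level is close.** Let $x\in X$. We have $|F|\le e^{-\ell}$ on at least half of $D(x,\kappa r_1)$. Lemma 3.2 with $M_1=\max_{\overline D(x,r_1)}\psi$ gives
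$$
0\le\psi(x)\le C_0\gamma\ell-\ell/6+5M_1/6 .
$$
Hence $M_1\ge\ell/10$, and so $d_0(x)\le r_1$.

**Step 2: from one level to the next.** We claim that, for $x\in X$ and $k\ge0$,
$$
\log\frac{d_{k+1}(x)+r_1}{d_k(x)+r_1}\le e^{-L_k/(200C_0)}+C\sqrt{\mathsf M\mathbf 1_{E_k}(x)} .\tag{9}
$$
Let $\omega$ be a point of $K_k$ nearest to $x$, and let $r=\operatorname{dist}(\omega,K_{k+1})$. Then $d_{k+1}\le d_k+r$, so the left-hand side is at most $r/(d_k+r_1)$.

Suppose first that $r\le2e^{-L_k/(100C_0)}$. Since $r_1=2e^{-L_0/(200C_0)}$, the ratio $r/r_1$ is bounded by the first term in (9).

In the opposite case, $\omega\notin K_{k+1}$, so that $\psi(\omega)\ge L_k$. The disc $D(\omega,r)$ lies in $D(0,3/4)$, and $\psi<L_{k+1}$ on it. Corollary 3.1 shows that $E_k$ fills half of $D(\omega,\kappa r)$. Therefore
$$
\frac{\kappa^2}2\Big(\frac r{d_k+r}\Big)^2\le\mathsf M\mathbf 1_{E_k}(x)\le\frac{\kappa^2}8 .
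$$
The outer inequality gives $r\le d_k$. The first one then gives $r/d_k\le C\sqrt{\mathsf M\mathbf 1_{E_k}(x)}$. This proves (9).

**Step 3: counting the levels.** Let $\Lambda=\max_{|\lambda|\le3/4}\psi$, and let $k_*$ be the least $k\ge0$ with $L_k>\Lambda$. Then $d_{k_*}\ge1/4$ on $X$. We sum (9) over $k<k_*$ and use Step 1. For small $\delta_0$, the exponential terms add up to at most one, and
$$
\frac{\gamma\ell}2\le C\sum_{k<k_*}\sqrt{\mathsf M\mathbf 1_{E_k}(x)},\qquad x\in X .
$$
Integrating over $X$ and using (7), the Cauchy–Schwarz inequality and (8), we find
$$
\ell\le C\sum_{k<k_*}\sqrt{|E_k|}\le C\sqrt{k_*\varepsilon}.
$$
Thus $k_*\ge c\ell^2/\varepsilon$, and $\Lambda\ge L_{k_*-1}\ge\exp(c\ell^2/\varepsilon)$.

**Step 4: from $\psi$ to $F$.** Let $\omega$ maximize $(1-|\omega|)^2\psi(\omega)$ on $\overline{\mathbb D}$, and let $r=(1-|\omega|)/25$. Then $\psi\le1.1\,\psi(\omega)$ on $D(\omega,r)$, and $r^2\psi(\omega)\ge10^{-4}\Lambda$. Since $\Lambda$ is large and $r^2\log(2/r)\le1$, Corollary 3.1 applies with $t=\psi(\omega)$. It gives
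$$
\int_{\mathbb D}\log^+|F|\ge cr^2\psi(\omega)\ge c\Lambda,
$$
which concludes the proof. □

## 4 Analysis of the Control Problem

### 4.1 Feasibility at Every Level

We say that $y$ is *finitely steerable on* $\Theta_0\subset\mathbb R^n$ if, for every finite set $\mathcal F\subset\Theta_0$, some control satisfies $\mathcal G(u,z)=y(z)$ for all $z\in\mathcal F$.

Let $\mathcal V$ be the space of $\mathbb C^m$-valued polynomials of degree less than $d$, and define
$$
V(z,\lambda)=\big\{p\in\mathcal V:\ \Pi(z,\lambda)\big(p(A(z))B(z)-y(z)\big)=0\big\}.
$$

**Lemma 4.1** *If $y$ is finitely steerable on $\Theta_0$, then $\bigcap_{z\in\Theta_0}V(z,\lambda)\neq\emptyset$ for every $\lambda\in\mathbb C$.*

*Proof* If $u$ steers a finite set $\mathcal F$, then by (4) the Taylor polynomial of $\hat u$ at $\lambda$ belongs to $V(z,\lambda)$ for all $z\in\mathcal F$. So the $V(z,\lambda)$ are affine subspaces of a finite-dimensional space, and their finite intersections are nonempty. A finite intersection of minimal dimension is contained in all of them. □

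**Theorem 4.1** *For arbitrary Borel data and any law $\mu$, the target $y$ is reachable in probability if and only if it is finitely steerable on a Borel set $\Theta_0$ with $\mu(\Theta_0)=1$.*

*Proof* Suppose that $y$ is reachable in probability. By the Borel–Cantelli lemma, there are controls with $\mathcal G(u_k,z)\to y(z)$ on a Borel set $\Theta_0$ of full measure. For finite $\mathcal F\subset\Theta_0$, the range of $u\mapsto(\mathcal G(u,z))_{z\in\mathcal F}$ is a finite-dimensional subspace, hence closed. So it contains $(y(z))_{z\in\mathcal F}$.

Conversely, fix $\varepsilon,\delta>0$, and choose $p_\lambda$ in the intersection of Lemma 4.1 for every $\lambda$. By Lusin's theorem, there is a compact set $K\subset\Theta_0$ with $\mu(K)>1-\varepsilon$ on which $A$, $B$, $y$, the $\lambda_i$ and the projectors $\Pi_i(z):=\Pi(z,\lambda_i(z))$ are continuous. Each $\lambda\in\mathbb C$ is the centre of a disc $U_\lambda$ such that
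$$
\big|\Pi_i(z)\big(p_\lambda(A(z))B(z)-y(z)\big)\big|<\frac\delta{2d}\qquad\text{if }z\in K,\ \lambda_i(z)\in U_\lambda .\tag{10}
$$
Indeed, the points of $K$ that violate this inequality form a compact set on which $\lambda_i\ne\lambda$.

The discs $U_\lambda$ cover the compact set $\bigcup_i\lambda_i(K)$. Take a square grid so fine that each square meeting this set lies in one disc. Translate it so that its lines almost surely contain no eigenvalue. After shrinking these squares slightly, we obtain finitely many disjoint closed squares $Q\subset U_{\lambda(Q)}$, and a set $K'\subset K$ with $\mu(K')>1-\varepsilon$ on which all eigenvalues lie in their interiors.

Define $g=p_{\lambda(Q)}$ near each $Q$. Summing (10) over the distinct eigenvalues gives $|g(A)B-y|<\delta/2$ on $K'$. The union of the squares has connected complement. By Runge's theorem and Lemma 3.1, there are controls with $\hat u_k\to g$ uniformly on the squares. By (4), $\mathcal G(u_k,z)\to g(A(z))B(z)$ for every $z\in K'$. By Fatou's lemma, $u_k$ is feasible for $(\mathcal P_{\varepsilon,\delta})$ when $k$ is large. □

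**Corollary 4.1** *The system is controllable in probability if and only if there is a Borel set $\Theta_0$ of full measure with the following property. For all $\lambda\in\mathbb C$, all distinct $z_1,\dots,z_k\in\Theta_0$ with $k\le m+1$, and all $v_j\ne0$ with $v_j^\top A(z_j)=\lambda v_j^\top$, the rows $v_j^\top B(z_j)$ are linearly independent.*

*Proof* A linearly dependent family in $\mathbb C^m$ has a dependent subfamily with at most $m+1$ members. By the Hautus test [21], the property therefore says that every finite subfamily of $\Theta_0$ is simultaneously controllable. Sufficiency follows from Theorem 4.1.

For necessity, apply Theorem 4.1 to the countably many targets $\mathbf 1_Re_i$, where $R$ is a box with rational vertices, and intersect the resulting sets. On a finite subset of this intersection, these targets span all possible targets. □

In particular, in a system that is controllable in probability, at most $m$ scenarios of $\Theta_0$ share an eigenvalue.

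**Remark 4.1** (*On the probability of success*) Let $\Psi(x,z)$ be continuous in $x$ and Borel in $z$. If the system is controllable in probability, then
$$
\sup_u\mathbb P\big[\Psi(\mathbf x(T),\xi)<0\big]=\mathbb P\big[\inf_x\Psi(x,\xi)<0\big].
$$
To see this, let $x_1(z)$ be the first point of a fixed dense sequence at which $\Psi(\cdot,z)<0$, when there is one, and approximate it in probability. So the supremum is the same as if $\xi$ were observed before choosing the control.

### 4.2 The Price of Reliability

We use some facts about globally subanalytic sets and maps, called *definable* below [6, 12].

- The class contains semialgebraic maps and restrictions of analytic maps to compact semialgebraic sets. It is stable under first-order definitions and admits definable selections. A discrete definable set is finite.
- A definable map on an open set is analytic outside a closed definable null set. The closure of a definable null set is null.
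- A definable function on $(0,1]$ is $O(t^{-a})$ near $0$, for some $a$. If $f,g$ are continuous and definable on a compact set and $\{g=0\}\subset\{f=0\}$, then $|f|\le C|g|^{1/a}$ for some $a$ (Łojasiewicz inequality).
- A compact definable null subset of $\mathbb R^n$ is an analytic image of a compact manifold of dimension less than $n$. Its $t$-neighbourhood therefore has volume $O(t)$ as $t\to0$.

Under $(\mathbf H_A)$, fix an open definable set $\Theta'\subset\Theta$ of full measure on which all $\lambda_i$ and $\Pi_i$ are analytic and each $\lambda_i$ has locally constant rank as a map into $\mathbb R^2$. Hypothesis $(\mathbf H_\lambda)$ holds exactly when all these ranks equal two. In that case a mode exists: complete $\lambda_1$ to a chart, select a left eigenvector definably, and restrict to an open set where it is analytic.

**Lemma 4.2** *Assume $(\mathbf H_A)$. If the system is controllable in probability, then $n=2$ and $(\mathbf H_\lambda)$ holds.*

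*Proof* Suppose that some $\lambda_i$ has constant rank less than $n$ on an open subset of $\Theta'$. By the rank theorem and Fubini's theorem, every set of full measure meets some fibre of $\lambda_i$ in infinitely many points. This contradicts Corollary 4.1. Hence all ranks equal $n$, which forces $n=2$. □

**Lemma 4.3** *Assume $(\mathbf H_A)$ and $(\mathbf H_\lambda)$, and let $y$ be reachable in probability. Suppose that $n=2$, or that $A(z)$ has simple eigenvalues for all $z\in\Theta$.*

*Then there are a nonempty compact set $Z\subset\mathbb C$, a number $a\ge1$ and a $C^1$ map $\mathbb C\setminus Z\ni\lambda\mapsto p_\lambda\in\mathcal V$ with the following properties, where $s=\min(1,\operatorname{dist}(\cdot,Z))$.*

*(a) $p_\lambda\in V(z,\lambda)$ for all $z\in\Theta'$.*

*(b) $\|\Pi(z,\lambda)\|+\|p_\lambda\|+\|\nabla_\lambda p_\lambda\|\le Cs(\lambda)^{-a}$ for all $z\in\Theta'$.*

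*(c) $\mathbb P[\min_is(\lambda_i(\xi))\le t]\le Ct^{1/a}$ for all $t>0$.*

*Proof* Let $\Theta_0$ be given by Theorem 4.1. The $\lambda_i$ are submersions on $\Theta'$. By Fubini's theorem in countably many charts, for almost every $\lambda$ the set $\Theta_0$ is dense in each fibre $\{z\in\Theta':\lambda_i(z)=\lambda\}$. Lemma 4.1 and the continuity of $\Pi_i$ then give $\bigcap_{z\in\Theta'}V(z,\lambda)\ne\emptyset$. The set $Z_1$ of those $\lambda$ for which this intersection is empty is thus definable and null.

Let $\Sigma$ be the compact set of all eigenvalues of the $A(z)$, $z\in\Theta$. Select $p_\lambda$ definably in the intersection for $\lambda\in\Sigma\setminus Z_1$, and put $p_\lambda=0$ elsewhere.

The definable function $\varpi(\lambda)=\sup_{z\in\Theta'}\|\Pi(z,\lambda)\|$ is finite. Indeed, if $n=2$, the fibres are discrete and definable, hence finite. If the eigenvalues are simple on $\Theta$, the projectors are bounded by compactness.

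Let $Z\subset\Sigma$ be a nonempty compact definable null set that contains $Z_1$ and outside which $p$ and $\varpi$ are analytic. Then (a) holds. The supremum of $\varpi+\|p\|+\|\nabla p\|$ over $\{s\ge t\}$ is finite and definable in $t$, which gives (b).

Finally, the set $\Theta_Z$ of points of $\Theta$ with an eigenvalue in $Z$ is compact and definable, and it is null by $(\mathbf H_\lambda)$. The Łojasiewicz inequality gives
$$
\operatorname{dist}(z,\Theta_Z)\le C\min_is(\lambda_i(z))^{1/a},
$$
after increasing $a$. The volume estimate for neighbourhoods of $\Theta_Z$ yields (c). □

**Theorem 4.2** *Under the assumptions of Lemma 4.3, for all $\varepsilon,\delta\in(0,1/2]$,*
$$
\mathcal C(\varepsilon,\delta)\le\exp\exp\big(C\varepsilon^{-1}\log^2(1/\delta)\big).
$$

*Proof* After rescaling time, we may assume that all eigenvalues satisfy $|\lambda|\le1/16$. Let $\nu$ be the sum of the laws of the $\lambda_i(\xi)$. By Lemma 4.3(c), Proposition 3.1 applies. We use it with $c_1\delta$ in place of $\delta$, for a small constant $c_1$. With probability at least $1-\varepsilon$, we have $\xi\in\Theta'$ and all eigenvalues lie in $S$. Let $z$ be such a scenario.

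For each square $Q$, let $p_Q$ be the polynomial $p_\lambda$ attached to its centre. If $\lambda\in Q$ is an eigenvalue of $A(z)$, then Lemma 4.3(a), (b) and Proposition 3.1(i) give
$$
\big|\Pi(z,\lambda)(p_Q(A)B-y)\big|=\big|\Pi(z,\lambda)(p_Q-p_\lambda)(A)B\big|\le C(\min_Qs)^{-2a}\operatorname{diam}Q\le\frac\delta{2d}.\tag{11}
$$

Let $\eta=c_1\delta w^{a+d}$, so that $\log(1/\eta)\le C\log(1/(\varepsilon\delta))$. The $p_Q$ are bounded by $Cw^{-a}$ on $Q$. We apply Proposition 3.1(ii) to each normalized component. This provides a $\mathbb C^m$-valued polynomial $P$ of degree
$$
N\le\exp\big(C\varepsilon^{-1}\log^2(1/\delta)\big)
$$
such that $|P-p_Q|\le\eta$ on $D(\lambda,w)$ for $\lambda\in S\cap Q$.

Since $|P|\le Cw^{-a}$ on one of these discs, the maximum principle at infinity gives $|P|\le Cw^{-a}(2/w)^N$ on $\mathbb D$. Lemma 3.1 yields a control with $|\hat u-P|\le\eta$ on $\mathbb D$ and
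$$
\log\|u\|_{L^2}\le C(N+1)^2\log\frac1{\varepsilon\delta}.
$$
By (4) and Cauchy's estimates,
$$
|\Pi(z,\lambda)(\hat u-p_Q)(A)B|\le Cw^{-a-d}\eta\le\frac\delta{2d}
$$
if $c_1$ is small. Adding (11) and summing over the distinct eigenvalues, we get $|\mathcal G(u,z)-y(z)|\le\delta$. □

We turn to the lower bound. Given a mode, write $v^\top B=(b_1,\dots,b_m)$ and $h=v^\top y$. Then
$$
v^\top\big(\mathcal G(u,z)-y(z)\big)=\sum_{i=1}^mb_i\,\hat u_i(\lambda)-h .\tag{12}
$$
Order the inputs so that $W(b_1,\dots,b_\rho)\not\equiv0$ on $O$, with $\rho$ maximal. The empty Wronskian is equal to one.

**Lemma 4.4** *The condition in $(\mathbf H_y)$ holds for a given mode if and only if $W(b_1,\dots,b_\rho,h)\not\equiv0$. For every $k\ge m$, the polynomial targets of degree at most $k$ that violate it form a proper linear subspace.*

*Proof* Work on an open set where $W(b_1,\dots,b_\rho)\ne0$, and let $g$ be real-analytic. If $W(b_1,\dots,b_\rho,g)\equiv0$, there are unique analytic functions $c_i$ with
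$$
\bar\partial^jg=\sum_{i\le\rho}c_i\,\bar\partial^jb_i\qquad(j\le\rho).
$$
Differentiating the first $\rho$ equations gives $\sum_i(\bar\partial c_i)\bar\partial^jb_i=0$ for $j<\rho$. Hence $\bar\partial c_i=0$. Conversely, any combination of $b_1,\dots,b_\rho$ with such coefficients makes the Wronskian vanish.

By the maximality of $\rho$, the functions $b_{\rho+1},\dots,b_m$ are combinations of this kind. Taking $g=h$ and using analyticity on the connected set $O$ proves the first claim.

The condition $W(b_1,\dots,b_\rho,v^\top y)\equiv0$ is linear in $y$. Choose a point $z_0$ where $W(b_1,\dots,b_\rho)\ne0$, and an index $i$ with $v_i(z_0)\ne0$. Let $l$ be the linear part of $\operatorname{Re}\lambda-\operatorname{Re}\lambda(z_0)$ at $z_0$, and take $y=l^\rho e_i$. Then $\bar\partial^jh(z_0)=0$ for $j<\rho$ and $\bar\partial^\rho h(z_0)\ne0$. So the Wronskian does not vanish at $z_0$. □

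**Theorem 4.3** *Assume $(\mathbf H_A)$ and $(\mathbf H_y)$. There are $c,\varepsilon_0,\delta_0>0$, depending only on $A$, $B$, $y$ and $\mu$, such that for $\varepsilon\le\varepsilon_0$ and $\delta\le\delta_0$, every control feasible for $(\mathcal P_{\varepsilon,\delta})$ satisfies*
$$
\mathbb E\big[\log^+|\mathcal G(u,\xi)-y(\xi)|\big]\ge\exp\big(c\,\varepsilon^{-1}\log^2(1/\delta)\big),\tag{13}
$$
$$
T+\log^+\|u\|_{L^2}\ge\exp\big(c\,\varepsilon^{-1}\log^2(1/\delta)\big).\tag{14}
$$

*Proof* By Lemma 4.4, there is a point of $O$ at which both $W(b_1,\dots,b_\rho)$ and $W(b_1,\dots,b_\rho,h)$ are nonzero. Take a small coordinate neighbourhood of it, the product of a disc in $\lambda$ and a cube $Y$ in $\zeta$, and rescale the disc to $\mathbb D$. If $n=2$, there is no variable $\zeta$. With $b_0=-h$, hypothesis $(\mathbf H_b)$ holds uniformly in $\zeta\in Y$.

By the proof of Lemma 4.4, the $b_i$ with $i>\rho$ are combinations of $b_1,\dots,b_\rho$ with coefficients holomorphic in $\lambda$. For each $\zeta$, expression (12) therefore has the form
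$$
F=b_0+\sum_{i\le\rho}b_if_i,
$$
with $f_i$ holomorphic near $\overline{\mathbb D}$. Moreover $|F|\le C|\mathcal G-y|$, and $\mu$ dominates a multiple of Lebesgue measure on $\mathbb D\times Y$.

For a feasible control, the set $\{|F|>C\delta\}\subset\mathbb D\times Y$ thus has measure at most $C\varepsilon$. For at least half of the $\zeta\in Y$, its section has area at most $C\varepsilon$, with a larger constant. We apply Proposition 3.2 to these sections and integrate in $\zeta$. This gives (13), after decreasing $c$, $\varepsilon_0$ and $\delta_0$.

Inequality (14) follows from (13), since $|\mathcal G(u,z)|\le Ce^{CT}\|u\|_{L^2}$ on $\Theta$. □

We can now state the main result.

**Theorem 4.4** *Assume $(\mathbf H_A)$ and fix $T>0$. In each of the following two cases there are $c,C,\varepsilon_0,\delta_0>0$ such that*
$$
c\,\frac{\log^2(1/\delta)}\varepsilon\le\log\log\mathcal C(\varepsilon,\delta)\le C\,\frac{\log^2(1/\delta)}\varepsilon\qquad(\varepsilon\le\varepsilon_0,\ \delta\le\delta_0).
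$$

*(i) The system is controllable in probability (which forces $n=2$), and $y$ satisfies $(\mathbf H_y)$. For every $k\ge m$, this includes all polynomial targets of degree at most $k$ outside a proper linear subspace.*

*(ii) The target is reachable in probability, $(\mathbf H_\lambda)$ and $(\mathbf H_y)$ hold, and either $n=2$ or $A(z)$ has simple eigenvalues for all $z\in\Theta$.*

*Proof* Case (ii) combines Theorem 4.2 with (14). Case (i) reduces to it by Lemma 4.2. The statement on polynomial targets follows from the existence of a mode and Lemma 4.4. □

**Remark 4.2** (*On $L^p$-controllability*) Under $(\mathbf H_A)$, the states $\mathcal G(u,\cdot)$ are not dense in $L^p(\mu)$ for any $p>0$. Density would imply controllability in probability, hence the existence of a polynomial target satisfying $(\mathbf H_y)$. Along a sequence converging to that target in $L^p$, the left-hand side of (13) would stay bounded while $\varepsilon$ and $\delta$ tend to zero. This recovers the obstruction of [10] in our setting, for all $p>0$.

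**Remark 4.3** (*On convex approximations*) A common substitute for (2) requires the conditional value-at-risk of $|\mathcal G-y|$ at level $1-\varepsilon$ to be at most $\delta$ [19]. This requirement implies both (2) and $\mathbb E|\mathcal G-y|\le\delta$. By (13), in the cases of Theorem 4.4 it is infeasible for all small $\varepsilon$ and $\delta$, although the chance constraint is feasible.

### 4.3 Some Examples

**Oscillators.** In Example 2.1, the $k$-th oscillator has the eigenvalues $\lambda$ and $\bar\lambda$, where
$$
\lambda=\tfrac12\Big(-z_{k,1}+i\sqrt{4z_{k,2}-z_{k,1}^2}\Big).
$$
The map $z_k\mapsto\lambda$ is an analytic diffeomorphism onto its image. So $(\mathbf H_\lambda)$ holds, and the eigenvalues are simple because the $\Theta_k$ are disjoint.

A finite family of scenarios involves finitely many distinct controllable oscillators with disjoint spectra. The target of the $k$-th oscillator depends only on $z_k$. By Theorem 4.1, the target is reachable in probability. For $N=1$ the same argument shows that the system is controllable in probability.

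A left eigenvector of the $k$-th block is $v=(-\bar\lambda,1)$. If this oscillator is to move from $(q^0,\dot q^0)$ to $(q^1,\dot q^1)$, then $v^\top B=\beta_k$ and
$$
h=\dot q^1-\bar\lambda q^1-e^{T\lambda}(\dot q^0-\bar\lambda q^0),\qquad\bar\partial h=e^{T\lambda}q^0-q^1 .
$$
Hence $(\mathbf H_y)$ holds as soon as one initial or final displacement is nonzero, and Theorem 4.4 gives the law (3). In particular, it governs the task of bringing one displaced mass to rest in a fixed time.

Hypothesis $(\mathbf H_y)$ cannot be dropped. If $N=1$ and $q^0=q^1=0$, two pulses of width $c\delta$, placed at the ends of $[0,T]$, succeed in all scenarios. Then $\mathcal C(\varepsilon,\delta)\le C\delta^{-1/2}$.

**Deterministic drift.** In Example 2.2 all scenarios share their eigenvalues. By Corollary 4.1, the system is not controllable in probability unless $\mu$ is carried by at most $m$ points. It is the randomness of the drift that allows one signal to tell the scenarios apart.

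**A damped string.** The lower bound uses one mode only, so it also constrains distributed systems. Consider
$$
\partial_t^2q+z_1\partial_tq-z_2\partial_x^2q=\beta(x)u(t)\quad\text{on }(0,\pi),
$$
with Dirichlet conditions, $\beta\in L^2(0,\pi)$, the initial state $(\sin x,0)$, and $z$ distributed as in Example 2.1 with $N=1$. The first Fourier coefficient of $q$ solves an equation of the form (5), with $q^0\ne0$. By Theorem 4.3, for fixed $T$ and small $\varepsilon,\delta$, any control that brings the string within $\delta$ of rest in $H_0^1\times L^2$ with probability $1-\varepsilon$ satisfies
$$
\log\log\|u\|_{L^2}\ge c\,\varepsilon^{-1}\log^2(1/\delta).
$$
We make no claim about the existence of such a control.

## 5 Conclusion

For finite-dimensional linear systems with unconstrained controls, we have characterized the targets that can be approached with arbitrarily high probability. The criterion involves only finite families of scenarios and requires no regularity. For analytic systems with two parameters, and for a class of problems with more, we have found the exact order of the double logarithm of the cost, jointly in the risk and the tolerance. In these problems the chance constraint is feasible where constraints on moments are not, but the controls that satisfy it are extremely large and fail catastrophically.

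Several questions remain. We have not identified the best constants in (3). The sharp price for a single parameter, and for laws with unbounded support, is not treated here. It would also be of interest to extend the positive results to bounded controls and to the parabolic systems considered in [2].
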